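\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{Minimax spectral analysis of moment matrices for weighted histopolation of arbitrary degree on simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reconstruction of a polynomial of degree $k$ on a $d$-simplex from weighted moments on the faces and in the interior. For $k=2$, Guessab and Nudo characterized the unisolvence and the stability of a given set of moments, and left open the optimal choice and the passage to higher degree. We treat every density, every degree and every admissible total number $r$ of face moments. The least condition number over all face and interior test polynomials is shown to equal $\mu_r^{-1/2}$ up to a factor $(d+1)^{3/2}$, where $\mu_r$ is the $r$-th largest eigenvalue of a sum of $d+1$ orthogonal projections. For densities comparable to a Dirichlet density, we bound the nonzero eigenvalues from below by an explicit constant independent of $k$. For the constant density this gives, in every degree, condition numbers below $11$ on triangles and below $26$ on tetrahedra. With a larger constant, the face averages can be retained whenever they are linearly independent. For the constant density, $k\ge d$ and the largest possible $r$, the optimal condition number grows exponentially with $d$.
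\end{abstract}

\section{Introduction}

The sensitivity of a linear system is governed by the singular values of its matrix. When the rows fall into natural groups, each group can be orthonormalized separately, and the remaining ill-conditioning reflects the angles between the groups~\cite{Demmel}. In reconstruction from integral data the rows are generated by test functions, so these angles can themselves be designed. An example is \emph{local weighted histopolation}, where a polynomial on a simplex is recovered from weighted integrals over the $d+1$ faces and over the interior. This paper asks how well conditioned such a system can be made, and how the answer depends on the degree.

Our starting point is the work of Guessab and Nudo~\cite{GN} on quadratic polynomials; see also~\cite{GN3} for tetrahedra. Their data are the face averages, one quadratic moment on each face, and interior moments. They prove that these data are unisolvent exactly when an affine moment matrix $A$ and a Schur complement $T$ are invertible. They also express an inf--sup constant as the square root of the smallest eigenvalue of a reduced matrix. Both results concern a fixed choice of test polynomials. The first two problems listed in their conclusions are to find optimal or minimax decompositions and to extend the spectral optimization to higher degree.

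On triangles, Milovanovi\'c and Nudo~\cite{MN} constructed a unisolvent scheme of arbitrary degree. Singular values and conditioning of univariate Jacobi weighted histopolation matrices are studied in~\cite{GNS1,GNS2}. The closest estimates known to us that are uniform in the degree come from the preconditioning of mass matrices. For the constant weight on triangles and tetrahedra, Ainsworth and Jiang~\cite{AJ2,AJ3} split polynomials into vertex, edge, face and interior parts, with $L^2$ bounds independent of the degree. In those two cases, a splitting of this kind gives the inequality of Theorem~\ref{thm:gap} below with an unspecified constant. Our proof is different. It covers all dimensions and all Dirichlet weights, and its constant is explicit.

Condition numbers are always taken with respect to an orthonormal basis of the trial space. We prove the following results.
\begin{itemize}
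\item \textbf{Minimax characterization for every density and degree.}
For given face moments we determine an optimal interior space. We then optimize over the face test polynomials as well, including their distribution among the faces. If $r$ face moments are used in total, the best inf--sup constant $\beta_r^\star$ and the best condition number $\kappa_r^\star$ satisfy
\[
\frac{\sqrt{\mu_r}}{d+1}\le\beta_r^\star\le\sqrt{\mu_r},
\qquad
\frac1{\sqrt{\mu_r}}\le\kappa_r^\star\le\frac{(d+1)^{3/2}}{\sqrt{\mu_r}} .
\]
Here $\mu_r$ is an eigenvalue of one operator that involves no design variable (Theorem~\ref{thm:minimax}).

\item \textbf{Stability independent of the degree.}
Suppose that the quotient of the density by a Dirichlet density with parameters at most $a$ varies by a factor at most $\Lambda$. This covers the constant, affine and Dirichlet weights of~\cite{GN}. Our main result, Theorem~\ref{thm:main}, states that for every degree and every admissible $r$,
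\[
\kappa_r^\star\le(d+1)\left(\Lambda\,\frac{(2a+1)^{d+1}-1}{2a}\right)^{1/2}.
\]

\item \textbf{Explicit systems, face averages and convergence.}
For the same densities we give an explicit system with a degree-independent bound. If the face densities are also comparable to Dirichlet densities, such a bound can be achieved while keeping the face averages, provided that they are linearly independent. This holds for all $k\ge d/2$, with no hypothesis on $A$. The reconstructions then converge in the weighted $L^2$ norm for every continuous function.

\item \textbf{Lower bounds for the constant density.}
If $k\ge d$ and $r$ is maximal, then $\kappa_r^\star$ lies between $2^{d/2}$ and $3^{d/2}$, up to factors polynomial in $d$. The edge moments of~\cite{MN} force a condition number of at least $k/\sqrt6-1$, whatever interior moments and scalings are used.
\end{itemize}

Section~\ref{sec2} formulates the problem in arbitrary degree, and Section~\ref{sec3} treats the minimax problem. Section~\ref{sec4} proves the degree-independent bound. The proof embeds the polynomial spaces of all degrees in one $L^2$ space in dimension $d+1$, on which a commuting family of Hardy operators acts. Section~\ref{sec5} contains the explicit constructions, and Section~\ref{sec6} the lower bounds.

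\section{General strategy for weighted histopolation of arbitrary degree}\label{sec2}

Fix $d\ge2$ and $k\ge1$. We work on a simplex $S_d\subset\mathbb R^d$ with vertices $v_0,\dots,v_d$, barycentric coordinates $\lambda_0,\dots,\lambda_d$ and faces $F_j=\{\lambda_j=0\}$. Let $\Omega$ and $\omega_j$ be probability densities on $S_d$ and $F_j$, positive almost everywhere. Their inner products are $\langle\cdot,\cdot\rangle_\Omega$ and $\langle\cdot,\cdot\rangle_{\omega_j}$.

We write $\PP_\ell$ for the polynomials of degree at most $\ell$, with $\PP_\ell=\{0\}$ for $\ell<0$. On the simplex and on each face, $\Sp_\ell=\PP_\ell\ominus\PP_{\ell-1}$ is the weighted orthogonal complement. The $L^2_\Omega$-orthogonal projection onto a subspace $Z$ is $\Pi_Z$. For $J\subset\{0,\dots,d\}$ put
\[
\lambda_J=\prod_{j\in J}\lambda_j,\qquad \Bb_J=\lambda_J\,\PP_{k-|J|}(S_d),\qquad \Bb=\Bb_{\{0,\dots,d\}} .
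\]
Thus $\Bb_J$ consists of the elements of $\PP_k(S_d)$ that vanish on $F_j$ for all $j\in J$.

The trial space $\X$ and the spaces $\Y_j$ of face test polynomials are chosen in one of two ways:
\begin{itemize}
\item the \emph{full setting}, $\X=\PP_k(S_d)$ and $\Y_j=\PP_k(F_j)$;
\item the \emph{top-degree setting}, $\X=\Sp_k(S_d)$ and $\Y_j=\Sp_k(F_j)$.
\end{itemize}
The stability analysis of~\cite{GN} belongs to the top-degree setting with $k=2$. The full setting controls the whole reconstruction, and a face average is then a face moment with test polynomial $1$.

Define $R_j:\Y_j\to\X$ by
\[
\langle p,R_jq\rangle_\Omega=\langle p,q\rangle_{\omega_j},\qquad p\in\X .
\]
This map is injective. Indeed, extend $q$ to $p\in\PP_k(S_d)$ and, in the top-degree setting, subtract the projection of $p$ onto $\PP_{k-1}(S_d)$. Then $\langle p,R_jq\rangle_\Omega=\|q\|_{\omega_j}^2$. We set
\[
\E_j=R_j\Y_j,\qquad \Pi_j=\Pi_{\E_j},\qquad \E=\E_0+\dots+\E_d,\qquad n=\dim\X,\qquad N=\dim\E .
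\]
In the full setting, $p\perp\E_j$ means that $p$ vanishes on $F_j$. Hence, in that setting,
\begin{equation}\label{eq:full}
\|\Pi_jp\|_\Omega=\dist_\Omega(p,\Bb_{\{j\}}),\qquad \E=\X\ominus\Bb,\qquad N=\binom{k+d}{d}-\binom{k-1}{d}.
\end{equation}

A \emph{moment system with $r\ge1$ face moments} is a family $\Sigma$ of $n$ functionals of the following two kinds:
\begin{itemize}
\item \emph{face moments} $\mathcal L_{j,s}(f)=\langle f,q_{j,s}\rangle_{\omega_j}$, where $q_{j,s}\in\Y_j$, $1\le s\le r_j$ and $r_0+\dots+r_d=r$;
\item \emph{interior moments} $\mathcal V_i(f)=\langle f,\rho_i\rangle_\Omega$, where $\rho_1,\dots,\rho_{n-r}\in\X$ are linearly independent.
\end{itemize}
Its \emph{moment matrix} $H$ represents these functionals in an orthonormal basis of $\X$. The rows of $H$ are the coordinate vectors of the $R_jq_{j,s}$ and the $\rho_i$. Put
\[
\U_j=\spn\{R_jq_{j,s}:1\le s\le r_j\},\qquad \U=\U_0+\dots+\U_d,\qquad \V=\spn\{\rho_1,\dots,\rho_{n-r}\}.
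\]
Let $T\in\mathbb R^{r\times r}$ be the matrix of the face moments on a basis of $\X\ominus\V$. The interior moments vanish on this space, so $T$ is the Schur complement of the interior Gram block, as in~\cite{GN}.

\subsection{Inf--sup stability and the condition number}

We define
\[
\beta(\Sigma)=\inf_{0\ne p\in\X}\ \sup_{(v,u_0,\dots,u_d)\ne0}
\frac{\langle p,\,v+\sum_ju_j\rangle_\Omega}{\|p\|_\Omega\,\bigl(\|v\|_\Omega^2+\sum_j\|u_j\|_\Omega^2\bigr)^{1/2}},
\]
where $v\in\V$ and $u_j\in\U_j$. The first theorem is the elementary counterpart, in arbitrary degree, of the two characterizations in~\cite{GN}.

\begin{theorem}\label{thm:basic}
Let $\hat S=\Pi_\V+\sum_j\Pi_{\U_j}$. The system $\Sigma$ is unisolvent on $\X$ if and only if $T$ is invertible, and if and only if $\hat S$ is positive definite. In that case
\begin{equation}\label{eq:beta}
\beta(\Sigma)^2=\sigma_{\min}(\hat S)=\min_{(v,u_0,\dots,u_d)\ne0}\frac{\|v+\sum_ju_j\|_\Omega^2}{\|v\|_\Omega^2+\sum_j\|u_j\|_\Omega^2},
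\end{equation}
and $\kappa_2(H)\ge1/\beta(\Sigma)$.
\end{theorem}

\begin{proof}
A polynomial $p\in\X$ is annihilated by $\Sigma$ exactly when it lies in $\X\ominus\V$ and its coordinate vector lies in $\ker T$. This is also equivalent to $\langle\hat Sp,p\rangle_\Omega=0$, which proves the first statement.

By the Cauchy--Schwarz inequality, the supremum in the definition of $\beta$ equals $\langle\hat Sp,p\rangle_\Omega^{1/2}/\|p\|_\Omega$. Moreover $\hat S=\Phi\Phi^*$, where $\Phi(v,u_0,\dots,u_d)=v+\sum_ju_j$. For a unisolvent system $\Phi$ is bijective, and \eqref{eq:beta} follows.

Finally, $v+\sum_ju_j$ has coordinate vector $H^\top y$ for some $y$. Changing the signs of some summands changes the signs of some entries of $y$, which preserves $\|y\|_2$. Hence, for all choices of signs,
\begin{equation}\label{eq:signs}
\Bigl\|\pm v+\sum_j\pm u_j\Bigr\|_\Omega\le\kappa_2(H)\,\Bigl\|v+\sum_ju_j\Bigr\|_\Omega .
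\end{equation}
Squaring and averaging over the signs gives $\kappa_2(H)\beta(\Sigma)\ge1$.
\end{proof}

\begin{remark}
Our normalization of the inf--sup constant differs from that of~\cite{GN}. When the face and interior spaces of that paper are orthogonal, its reduced matrix equals $G^2$, where $G$ is the Gram matrix of the $\rho_i$. Its constant is then $\sigma_{\min}(G)$, which does not involve the face moments and takes any positive value under rescaling. The constant $\beta(\Sigma)$ depends only on the spaces $\U_j$ and $\V$, so it can be used to compare systems. For a similar reason the trial basis is orthonormal: in the dual basis every unisolvent system has the identity matrix.
\end{remark}

\section{Optimal choice of the face and interior polynomials}\label{sec3}

In this section the densities are arbitrary, and both settings are allowed.

\subsection{Optimal choice of the interior polynomials}

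\begin{proposition}\label{prop:interior}
Fix $r$ face moments that are linearly independent on $\X$, and let $s_1\ge\dots\ge s_r$ be the singular values of the corresponding rows of $H$. Every unisolvent completion by interior moments satisfies
\begin{equation}\label{eq:interior}
\kappa_2(H)\ge\frac{s_1}{s_r},\qquad
\beta(\Sigma)^2\le\min_{(u_0,\dots,u_d)\ne0}\frac{\|\sum_ju_j\|_\Omega^2}{\sum_j\|u_j\|_\Omega^2}.
\end{equation}
The choice $\V=\X\ominus\U$ is unisolvent and attains the second bound. It also attains the first if the $\rho_i$ are orthogonal, with norms in $[s_r,s_1]$.
\end{proposition}

\begin{proof}
The Gram matrix of the face rows is a principal submatrix of $HH^\top$, which gives the first bound. The second follows from \eqref{eq:beta} with $v=0$, and its right-hand side is at most $1$. If $\V=\X\ominus\U$, then $HH^\top$ splits into a face block and an interior block, and $\|v+\sum_ju_j\|_\Omega^2=\|v\|_\Omega^2+\|\sum_ju_j\|_\Omega^2$. Both equality statements follow.
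\end{proof}

Given subspaces $\U_j\subset\E_j$ whose sum $\U$ is direct, choose the $q_{j,s}$ so that the $R_jq_{j,s}$ form an orthonormal basis of $\U_j$. Let the $\rho_i$ be an orthonormal basis of $\X\ominus\U$. We call the result a \emph{canonical system}. For such a system $H^\top H$ represents $\hat S$, and $\|\hat S\|\le d+1$. Therefore
\begin{equation}\label{eq:canon}
\beta(\Sigma)^2=\min_{(u_0,\dots,u_d)\ne0}\frac{\|\sum_ju_j\|_\Omega^2}{\sum_j\|u_j\|_\Omega^2},
\qquad
\kappa_2(H)\le\frac{\sqrt{d+1}}{\beta(\Sigma)} .
\end{equation}
The near-optimality of blockwise orthonormalization is a known principle~\cite{Demmel}. It remains to choose the spaces $\U_j$.

\subsection{Optimal choice of the face polynomials}

We use the maximal volume principle, familiar from Auerbach's lemma and from column selection~\cite{GT,GE}. Applied to whole subspaces, it gives a bound that does not depend on their dimensions.

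\begin{lemma}\label{lem:select}
Let $Z\subset\X$ be a subspace such that $\|z\|_\Omega\le\Gamma\max_j\|\Pi_jz\|_\Omega$ for all $z\in Z$. There are subspaces $\U_j\subset\E_j$ with $\sum_j\dim\U_j=\dim Z$ and
\[
\max_j\|u_j\|_\Omega\le\Gamma\,\Bigl\|\Pi_Z\sum_ju_j\Bigr\|_\Omega\qquad\text{for all }u_j\in\U_j .
\]
If $Z\ne\{0\}$, their canonical system has $\beta\ge1/(\Gamma\sqrt{d+1})$ and $\kappa_2(H)\le(d+1)\Gamma$.
\end{lemma}

\begin{proof}
Let $m=\dim Z\ge1$. Among all $m$-tuples of unit vectors in $\E_0\cup\dots\cup\E_d$, choose one for which the parallelepiped spanned by the projections onto $Z$ has maximal volume. The maximum exists by compactness. It is positive, because the hypothesis implies that the spaces $\Pi_Z\E_j$ span $Z$.

Assign each chosen vector to one space $\E_j$ containing it, and let $\U_j$ be the span of the vectors assigned to $\E_j$. Every $z\in Z$ has a unique representation $z=\Pi_Z\sum_jB_jz$, with linear maps $B_j:Z\to\U_j$. We claim that
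\begin{equation}\label{eq:exchange}
\|B_j\Pi_Z\Pi_i\|\le1,\qquad 0\le i,j\le d .
\end{equation}
Let $e\in\E_i$ be a unit vector with $u=B_j\Pi_Ze\ne0$. Replace the vectors assigned to $\E_j$ by an orthonormal basis of $\U_j$ containing $u/\|u\|_\Omega$. By Hadamard's inequality the volume does not decrease, so it is still maximal. Replacing $u/\|u\|_\Omega$ by $e$ now multiplies the volume by $\|u\|_\Omega$. Thus $\|u\|_\Omega\le1$, which proves \eqref{eq:exchange}.

For $y\in\U_j$ we have $B_j^*y\in Z$. Taking adjoints in \eqref{eq:exchange} gives
\[
\|B_j^*y\|_\Omega\le\Gamma\max_i\|\Pi_iB_j^*y\|_\Omega\le\Gamma\|y\|_\Omega .
\]
Hence $\|B_j\|\le\Gamma$, which is the first assertion. The second follows from \eqref{eq:canon}.
\end{proof}

Let $\mu_1\ge\dots\ge\mu_N>0$ be the nonzero eigenvalues of the \emph{face operator}
\[
\Pi_0+\Pi_1+\dots+\Pi_d:\X\to\X .
\]
Let $\beta_r^\star$ be the supremum of $\beta(\Sigma)$, and $\kappa_r^\star$ the infimum of $\kappa_2(H)$, over all unisolvent systems with $r$ face moments. The numbers $r_j$ are among the design variables.

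\begin{theorem}\label{thm:minimax}
A unisolvent system with $r$ face moments exists if and only if $r\le N$. For $1\le r\le N$,
\[
\frac{\sqrt{\mu_r}}{d+1}\le\beta_r^\star\le\sqrt{\mu_r},
\qquad
\frac1{\sqrt{\mu_r}}\le\kappa_r^\star\le\frac{(d+1)^{3/2}}{\sqrt{\mu_r}} .
\]
\end{theorem}

\begin{proof}
Let $\Sigma$ be unisolvent. Then $r=\dim\U\le N$. Take an orthonormal eigenbasis of the face operator, ordered by decreasing eigenvalues. The span of its last $n-r+1$ vectors meets the $r$-dimensional space $\X\ominus\V$ in some $p\ne0$, and
\[
\langle\hat Sp,p\rangle_\Omega=\sum_j\|\Pi_{\U_j}p\|_\Omega^2\le\sum_j\|\Pi_jp\|_\Omega^2\le\mu_r\|p\|_\Omega^2 .
\]
Theorem~\ref{thm:basic} gives $\beta(\Sigma)\le\sqrt{\mu_r}$ and $\kappa_2(H)\ge1/\sqrt{\mu_r}$.

Conversely, let $r\le N$ and let $Z$ be the span of the first $r$ eigenvectors. Lemma~\ref{lem:select} applies with $\Gamma^2=(d+1)/\mu_r$ and yields a system that satisfies the other two bounds.
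\end{proof}

\begin{remark}
Exact maximization of the volume is unnecessary. Start from any tuple of positive volume, and perform the exchange in the proof of Lemma~\ref{lem:select} as long as some norm in \eqref{eq:exchange} exceeds $2$. Each exchange more than doubles the volume, which is at most $1$. The process therefore stops, and the lemma then holds with $2\Gamma$ in its conclusions.
\end{remark}

With one top-degree moment on each face, as in~\cite{GN}, the optimum can usually be found exactly.

\begin{proposition}
In the top-degree setting, let $k=2$ and $d\ge4$, or let $k\ge3$ and $d\ge3$. For arbitrary densities there is a system with $r_0=\dots=r_d=1$ and $\kappa_2(H)=\beta(\Sigma)=1$.
\end{proposition}

\begin{proof}
In these cases $\dim\E_j=\binom{k+d-2}{k}\ge d+1$. We can therefore choose unit vectors $u_j\in\E_j$ successively, each orthogonal to its predecessors. The canonical system of their spans has an orthogonal moment matrix.
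\end{proof}

\section{Degree-independent stability for Dirichlet-type weights}\label{sec4}

From now on we work in the full setting. For $\alpha\in(0,\infty)^{d+1}$, let $\Omega_\alpha$ be the probability density proportional to $\prod_i\lambda_i^{\alpha_i-1}$. We assume that, for some positive constants $c_1$ and $c_2$,
\begin{equation}\label{eq:D}
c_1\Omega_\alpha\le\Omega\le c_2\Omega_\alpha ,
\end{equation}
and we put $\Lambda=c_2/c_1$, $a=\max_i\alpha_i$ and $|\alpha|=\sum_i\alpha_i$. Every density that is bounded above and bounded away from zero satisfies \eqref{eq:D} with $\alpha=(1,\dots,1)$. Define
\[
\Gamma_m=\left(\frac{(2a+1)^m-1}{2a}\right)^{1/2},
\qquad\text{so that}\qquad
\Gamma_0=0,\quad \Gamma_m^2=1+(2a+1)\Gamma_{m-1}^2 .
\]

\subsection{Commuting Hardy operators}

Consider
\[
\Delta=\{x\in[0,\infty)^{d+1}:|x|\le1\},\qquad |x|=x_0+\dots+x_d,\qquad w(x)=\prod_ix_i^{\alpha_i-1}.
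\]
Norms and inner products without a subscript refer to $\mathcal H=L^2(\Delta,w\,dx)$. Let $\mathcal E_j\subset\mathcal H$ be the closed subspace of functions that do not depend on $x_j$. The orthogonal projection $Q_j$ onto $\mathcal E_j$ takes the weighted mean along each chord of $\Delta$ parallel to the $x_j$-axis. Polynomials are dense in $\mathcal H$, and those not involving $x_j$ are dense in $\mathcal E_j$.

For a polynomial $f$ we set
\[
D_jf(x)=f(x)-\frac{\alpha_j}{x_j^{\alpha_j}}\int_0^{x_j}f(x_0,\dots,t,\dots,x_d)\,t^{\alpha_j-1}\,dt ,
\]
with $t$ in position $j$. On monomials,
\begin{equation}\label{eq:mono}
D_jx^\nu=\frac{\nu_j}{\nu_j+\alpha_j}\,x^\nu .
\end{equation}
The identity in the next lemma is a weighted form of a classical property of the Ces\`aro operator, due to Brown, Halmos and Shields~\cite{BHS}.

\begin{lemma}\label{lem:hardy}
The $D_j$ extend to commuting contractions of $\mathcal H$, and
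\begin{equation}\label{eq:hardy}
\|D_jf\|^2+\|Q_jf\|^2=\|f\|^2,\qquad f\in\mathcal H .
\end{equation}
Moreover $\ker D_j=\mathcal E_j$, and $D_j\mathcal E_l\subset\mathcal E_l$ for all $l$.
\end{lemma}

\begin{proof}
Let $f$ be a polynomial and $h=f-D_jf$. Fix all variables except $t=x_j$, which ranges over an interval $[0,L]$. Since $t\,\partial_th=\alpha_j(f-h)$,
\[
\partial_t\bigl(t^{\alpha_j}h^2\bigr)=\alpha_jt^{\alpha_j-1}\bigl(f^2-(D_jf)^2\bigr).
\]
At $t=L$ we have $h=Q_jf$. Integrating over $[0,L]$, and then over the other variables with their weights, gives \eqref{eq:hardy} for polynomials. All the assertions now follow from \eqref{eq:mono} and density.
\end{proof}

The next step solves $D_jv=u$ inside $\mathcal E_l$. It uses the standard diagonalization of a two-variable conditional expectation by orthogonal polynomials; see for instance~\cite{DKS}.

\begin{lemma}\label{lem:pair}
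Let $j\ne l$. For every $u\in\mathcal E_l$ there is $v\in\mathcal E_l$ such that
\[
D_jv=u,\qquad \|v\|+\|Q_jv\|\le\sqrt{2a+1}\,\|u\| .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_{jl}$ be the space of functions that depend on neither $x_j$ nor $x_l$, and let $\mathcal G=\mathcal E_l\ominus\mathcal E_{jl}$. Fix the other $d-1$ variables. After scaling, $(x_j,x_l)$ becomes a point $(\xi,\eta)$ of the triangle $\xi,\eta\ge0$, $\xi+\eta\le1$, with weight $\xi^{\alpha_j-1}\eta^{\alpha_l-1}$. On this triangle,
\[
Q_j\xi^m=\frac{\alpha_j}{\alpha_j+m}(1-\eta)^m,\qquad Q_l\eta^m=\frac{\alpha_l}{\alpha_l+m}(1-\xi)^m .
\]
On functions of $\xi$, the operator $Q_lQ_j$ is self-adjoint and preserves the polynomials of degree at most $m$, for each $m$. The orthogonal polynomials in $\xi$ therefore form a complete system of eigenfunctions, with eigenvalues
\[
\frac{\alpha_j\alpha_l}{(\alpha_j+m)(\alpha_l+m)},\qquad m\ge0 .
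\]
For $m\ge1$ these are at most $c^2$, where $c=a/(a+1)$.

On almost every such triangle, an element $v\in\mathcal G$ is a function of $\xi$ with mean zero. Integration over the fixed variables gives $\|Q_jv\|\le c\|v\|$. By \eqref{eq:hardy}, for $0\ne v\in\mathcal G$,
\begin{equation}\label{eq:pair}
\frac{(\|v\|+\|Q_jv\|)^2}{\|D_jv\|^2}=\frac{\|v\|+\|Q_jv\|}{\|v\|-\|Q_jv\|}\le\frac{1+c}{1-c}=2a+1 .
\end{equation}

It remains to show that $D_j\mathcal G=\mathcal E_l$. By \eqref{eq:pair}, $D_j\mathcal G$ is a closed subspace of $\mathcal E_l$. It equals $D_j\mathcal E_l$, because $D_j$ vanishes on $\mathcal E_{jl}$. By \eqref{eq:mono} it contains $x_jp$ for every polynomial $p$ not involving $x_l$. If $u\in\mathcal E_l$ is orthogonal to all these products, then $x_ju\in\mathcal E_l$ is orthogonal to a dense subset of $\mathcal E_l$. Hence $u=0$.
\end{proof}

We can now decompose a function into parts that each omit one variable. For the related question of whether such sums form a closed subspace, on other domains, see~\cite{Boman}.

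\begin{lemma}\label{lem:split}
Let $J\subset\{0,\dots,d\}$, and let $f\in\mathcal H$ satisfy $\bigl(\prod_{j\in J}D_j\bigr)f=0$. Then there are $f_j\in\mathcal E_j$ with
\[
f=\sum_{j\in J}f_j,\qquad \sum_{j\in J}\|f_j\|\le\Gamma_{|J|}\|f\| .
\]
\end{lemma}

\begin{proof}
We use induction on $m=|J|$. For $m=0$ the hypothesis says that $f=0$. Otherwise, fix $j\in J$ and put $J'=J\setminus\{j\}$. The induction hypothesis applies to $D_jf$, so
\[
D_jf=\sum_{l\in J'}u_l,\qquad u_l\in\mathcal E_l,\qquad \sum_{l\in J'}\|u_l\|\le\Gamma_{m-1}\|D_jf\| .
\]
Let $f_l\in\mathcal E_l$ be the solution of $D_jf_l=u_l$ given by Lemma~\ref{lem:pair}, and set $f_j=f-\sum_{l\in J'}f_l$. Then $D_jf_j=0$, so $f_j\in\mathcal E_j$ and
\[
f_j=Q_jf_j=Q_jf-\sum_{l\in J'}Q_jf_l .
\]
Consequently
\[
\sum_{l\in J}\|f_l\|\le\|Q_jf\|+\sum_{l\in J'}\bigl(\|f_l\|+\|Q_jf_l\|\bigr)\le\|Q_jf\|+\sqrt{2a+1}\,\Gamma_{m-1}\|D_jf\| .
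\]
By the Cauchy--Schwarz inequality and \eqref{eq:hardy}, the right-hand side is at most $\Gamma_m\|f\|$.
\end{proof}

\subsection{A spectral gap for the face operator}

We identify $S_d$ with the face $\{|x|=1\}$ of $\Delta$ through $x_i=\lambda_i$. The following embedding uses the classical Appell polynomials, given by Rodrigues' formula~\cite[Sec.~5.3]{DX}.

\begin{lemma}\label{lem:lift}
Let $\Omega=\Omega_\alpha$. There is a linear map $\mathcal J:\PP_k(S_d)\to\mathcal H$ with the following properties:
\begin{enumerate}
\item[(i)] $\mathcal J$ is a positive multiple of an isometry;
\item[(ii)] $\mathcal J\Bb_{\{j\}}\perp\mathcal E_j$ for every $j$;
\item[(iii)] if $p\perp\Bb_J$, then $\bigl(\prod_{j\in J}D_j\bigr)\mathcal Jp=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a multi-index $\nu$ let
\[
U_\nu=w^{-1}\,\partial^\nu\bigl(w\,x^\nu(1-|x|)^{|\nu|}\bigr).
\]
This is a polynomial of degree at most $|\nu|$, and on $\{|x|=1\}$ it equals $(-1)^{|\nu|}|\nu|!\,x^\nu$. For every polynomial $f$, integration by parts gives
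\begin{equation}\label{eq:rodrigues}
\langle f,U_\nu\rangle=(-1)^{|\nu|}\int_\Delta(\partial^\nu f)\,x^\nu(1-|x|)^{|\nu|}\,w\,dx .
\end{equation}
The boundary terms vanish, because each contains a positive power of $x_i$ on $\{x_i=0\}$, or of $1-|x|$ on $\{|x|=1\}$.

The monomials $\lambda^\nu$ with $|\nu|=k$ form a basis of $\PP_k(S_d)$. Those with $\nu_j\ge1$ for all $j\in J$ form a basis of $\Bb_J$. Define $\mathcal J\lambda^\nu=(-1)^kU_\nu/k!$, and let $f=\mathcal Jp$. Then $f$ has degree at most $k$ and agrees with $p$ on $S_d$. By \eqref{eq:rodrigues} it is orthogonal to all polynomials of degree less than $k$.

For (i), differentiate the identity
\begin{equation}\label{eq:dilate}
\int_{t\Delta}f^2w\,dx=t^{|\alpha|}\int_\Delta f(tx)^2w(x)\,dx
\end{equation}
at $t=1$. The left-hand side gives a fixed positive multiple of $\|p\|_\Omega^2$. The right-hand side gives $|\alpha|\,\|f\|^2+2\langle f,x\cdot\nabla f\rangle$. This equals $(|\alpha|+2k)\|f\|^2$, since $x\cdot\nabla f-kf$ has degree less than $k$.

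Property (ii) follows from \eqref{eq:rodrigues} and density.

For (iii), the hypothesis, (i) and orthogonality to lower degrees show that $f\perp U_\nu$ whenever $|\nu|\le k$ and $\nu_j\ge1$ for all $j\in J$. Suppose that $f$ contains a monomial divisible by $\prod_{j\in J}x_j$, and let $x^\nu$ be one of largest degree. Then $\partial^\nu f$ is a nonzero constant, and \eqref{eq:rodrigues} gives $\langle f,U_\nu\rangle\ne0$, a contradiction. Thus every monomial of $f$ omits some $x_j$ with $j\in J$, and \eqref{eq:mono} gives (iii).
\end{proof}

The next theorem says that a polynomial which can be made to vanish on each face separately by a small correction can be made to vanish on all of them at once. The degree is not raised.

\begin{theorem}\label{thm:gap}
Assume \eqref{eq:D}. For every $k\ge1$, every nonempty $J\subset\{0,\dots,d\}$ and every $p\in\PP_k(S_d)$,
\begin{equation}\label{eq:gap}
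\dist_\Omega(p,\Bb_J)\le\sqrt\Lambda\;\Gamma_{|J|}\,\max_{j\in J}\dist_\Omega(p,\Bb_{\{j\}}).
\end{equation}
In particular,
\[
\mu_N\ge\frac{2a}{\Lambda\bigl((2a+1)^{d+1}-1\bigr)} .
\]
\end{theorem}

\begin{proof}
The spaces $\Bb_J$ do not depend on the density. By \eqref{eq:D}, it therefore suffices to prove \eqref{eq:gap} for $\Omega=\Omega_\alpha$ and $\Lambda=1$. Subtracting an element of $\Bb_J$ from $p$ changes neither side, so we may assume that $p\perp\Bb_J$.

Let $f=\mathcal Jp$. By Lemma~\ref{lem:lift}(iii), $f$ has a decomposition $\sum_{j\in J}f_j$ as in Lemma~\ref{lem:split}. Let $p_j\in\Bb_{\{j\}}$ be nearest to $p$. By Lemma~\ref{lem:lift}(ii),
\[
\|f\|^2=\sum_{j\in J}\langle\mathcal J(p-p_j),f_j\rangle\le\Gamma_{|J|}\,\|f\|\,\max_{j\in J}\|\mathcal J(p-p_j)\| .
\]
Lemma~\ref{lem:lift}(i) now gives \eqref{eq:gap}.

For $J=\{0,\dots,d\}$, \eqref{eq:gap} and \eqref{eq:full} give
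\begin{equation}\label{eq:gapE}
\|z\|_\Omega\le\sqrt\Lambda\;\Gamma_{d+1}\max_j\|\Pi_jz\|_\Omega,\qquad z\in\E .
\end{equation}
The bound on $\mu_N$ follows, because $\E$ is the range of the face operator.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:D}, and let the face densities be arbitrary. For every degree $k\ge1$ and every $r$ with
\[
1\le r\le\binom{k+d}{d}-\binom{k-1}{d},
\]
there is a canonical system $\Sigma$ with $r$ face moments that is unisolvent on $\PP_k(S_d)$ and satisfies
\[
\beta(\Sigma)\ge\frac{1}{\sqrt{(d+1)\Lambda}\;\Gamma_{d+1}},
\qquad
\kappa_2(H)\le(d+1)\left(\Lambda\,\frac{(2a+1)^{d+1}-1}{2a}\right)^{1/2}.
\]
No system with more face moments is unisolvent.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:select} to any $r$-dimensional subspace $Z\subset\E$, using \eqref{eq:gapE}. The last statement follows from Theorem~\ref{thm:minimax} and \eqref{eq:full}.
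\end{proof}

\begin{remark}
For the constant density, $a=\Lambda=1$. The bound on $\kappa_2(H)$ is then $3\sqrt{13}<11$ on a triangle and $4\sqrt{40}<26$ on a tetrahedron. For an affine weight proportional to $\sum_i\theta_i\lambda_i$ with all $\theta_i>0$, these numbers are multiplied by $(\max_i\theta_i/\min_i\theta_i)^{1/2}$. As in~\cite{GN}, a system can be transported in barycentric coordinates to every element of a mesh without changing $H$.
\end{remark}

\section{Explicit and practical constructions}\label{sec5}

Let $\omega_{j,\alpha}$ be the probability density on $F_j$ proportional to $\prod_{i\ne j}\lambda_i^{\alpha_i-1}$, and let $(z)_m=z(z+1)\cdots(z+m-1)$. For the constant weight, the following computation underlies the trace inequality of Warburton and Hesthaven~\cite{WH}.

\begin{lemma}\label{lem:trace}
Let $\Omega=\Omega_\alpha$ and $\omega_j=\omega_{j,\alpha}$, and set
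\[
\tau_j(k,\ell)=\frac{(\alpha_j+1)_{k-\ell}}{(k-\ell)!}\;\frac{(|\alpha|)_{k+\ell}}{(|\alpha|-\alpha_j)_{k+\ell}},\qquad0\le\ell\le k .
\]
Let $p\in\PP_k(S_d)$, and write $p|_{F_j}=\sum_\ell g_\ell$ with $g_\ell\in\Sp_\ell(F_j)$. Then $\Pi_jp$ is the extension of $p|_{F_j}$ of least norm in $\PP_k(S_d)$, and
\[
\Pi_jp=R_j\sum_{\ell=0}^k\frac{g_\ell}{\tau_j(k,\ell)},
\qquad
\|\Pi_jp\|_\Omega^2=\sum_{\ell=0}^k\frac{\|g_\ell\|_{\omega_j}^2}{\tau_j(k,\ell)} .
\]
\end{lemma}

\begin{proof}
The first statement holds because $p-\Pi_jp$ is the projection of $p$ onto $\Bb_{\{j\}}$.

Write the points of $S_d$ as $tv_j+(1-t)y$ with $y\in F_j$, and put $b=|\alpha|-\alpha_j$. Under $\Omega_\alpha$, the variables $t$ and $y$ are independent, with laws $\mathrm{Beta}(\alpha_j,b)$ and $\omega_{j,\alpha}$. The standard orthonormal basis of $\PP_k(S_d)$ consists of the products $(1-t)^\ell Y(y)\psi_{\ell,m}(t)$ with $\ell+m\le k$~\cite[Sec.~5.3]{DX}. Here $Y$ runs through an orthonormal basis of $\Sp_\ell(F_j)$, and the polynomials $\psi_{\ell,m}$ are orthonormal for the measure
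\[
(1-t)^{2\ell}\,\mathrm{Beta}(\alpha_j,b)=\frac{(b)_{2\ell}}{(|\alpha|)_{2\ell}}\,\mathrm{Beta}(\alpha_j,b+2\ell).
\]
For $q\in\Sp_\ell(F_j)$, expansion in this basis gives $(R_jq)|_{F_j}=q\sum_{m\le k-\ell}\psi_{\ell,m}(0)^2$.

For the orthonormal polynomials $\psi_m$ of $\mathrm{Beta}(\gamma,\delta)$, the Christoffel--Darboux formula at the endpoint~\cite[Sec.~4.5]{Szego} reads
\[
\sum_{m\le M}\psi_m(0)^2=\frac{(\gamma+1)_M(\gamma+\delta)_M}{M!\,(\delta)_M}.
\]
Hence $(R_jq)|_{F_j}=\tau_j(k,\ell)\,q$. An element of $\E_j$ is determined by its trace on $F_j$, which gives the formula for $\Pi_jp$. Taking the inner product with $p$ gives its norm.
\end{proof}

The quotient of consecutive values shows that $\tau_j(k,\ell)$ decreases in $\ell$. By Stirling's formula, with constants depending on $\alpha$,
\begin{equation}\label{eq:tau}
\tau_j(k,0)\asymp(k+1)^{2\alpha_j},\qquad \tau_j(k,k)\asymp(k+1)^{\alpha_j}.
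\end{equation}
For the constant density, $\tau_j(k,\ell)=(k-\ell+1)(k+\ell+d)/d$.

\subsection{A system that requires no optimization}

Write $\Bb^j=\lambda_0\cdots\lambda_{j-1}\PP_{k-j}(S_d)$, so that $\Bb^0=\PP_k(S_d)$ and $\Bb^{d+1}=\Bb$.

\begin{corollary}\label{cor:explicit}
Assume \eqref{eq:D}. For every $k\ge1$, the spaces $\U_j=\Pi_j\Bb^j$ define a canonical system with $N$ face moments and interior space $\Bb$, and
\[
\beta(\Sigma)\ge\bigl(1+\sqrt\Lambda\,\Gamma_{d+1}\bigr)^{-d-1}.
\]
If $\Omega=\Omega_\alpha$ and $\omega_j=\omega_{j,\alpha}$, its test space on $F_j$ is
\[
\Bigl\{\sum_{\ell=0}^k\frac{g_\ell}{\tau_j(k,\ell)}\ :\ g\in\lambda_0\cdots\lambda_{j-1}\PP_{k-j}(F_j)\Bigr\},
\]
where $g_\ell$ is the component of $g$ in $\Sp_\ell(F_j)$.
\end{corollary}

\begin{proof}
The kernel of $\Pi_j$ on $\Bb^j$ is $\Bb^{j+1}$, so the dimensions of the $\U_j$ add up to $N$. Put $\Gamma=\sqrt\Lambda\,\Gamma_{d+1}$, and let $f=\sum_ju_j$ with $u_j\in\U_j$. Write $u_j=\Pi_jp_j$ with $p_j\in\Bb^j\ominus\Bb^{j+1}$. Theorem~\ref{thm:gap} with $J=\{0,\dots,j\}$ gives $\|p_j\|_\Omega\le\Gamma\|u_j\|_\Omega$.

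Since $p_j\perp\E_l$ for $l<j$, we have $\|u_j\|_\Omega^2=\langle f-\sum_{l>j}u_l,\,p_j\rangle_\Omega$. Therefore
\[
\|u_j\|_\Omega\le\Gamma\Bigl(\|f\|_\Omega+\sum_{l>j}\|u_l\|_\Omega\Bigr).
\]
Downward induction gives $\|f\|_\Omega+\sum_j\|u_j\|_\Omega\le(1+\Gamma)^{d+1}\|f\|_\Omega$. The sum of the $\U_j$ is thus direct and equal to $\E$, and \eqref{eq:canon} bounds $\beta$. The last statement follows from Lemma~\ref{lem:trace}.
\end{proof}

\subsection{Face averages and convergence}

In this subsection we assume, in addition to \eqref{eq:D}, that
\begin{equation}\label{eq:Dface}
\Lambda^{-1}\omega_{j,\alpha}\le\omega_j\le\Lambda\,\omega_{j,\alpha},\qquad j=0,\dots,d .
\end{equation}
For the induced face densities of~\cite{GN}, this follows from \eqref{eq:D}. Constants denoted by $C$ depend on $d$ and the densities, but not on $k$ or $r$. The face averages are $\mathcal I_j(f)=\langle f,1\rangle_{\omega_j}$.

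\begin{theorem}\label{thm:averages}
Assume \eqref{eq:D} and \eqref{eq:Dface}. Suppose that $\mathcal I_0,\dots,\mathcal I_d$ are linearly independent on $\PP_k(S_d)$; this always holds for $k\ge d/2$. For each $r$ with $d+1\le r\le N$, there is a canonical system with $r$ face moments that contains a nonzero multiple of every $\mathcal I_j$ and satisfies
\[
\beta(\Sigma)^{-1}\le\kappa_2(H)\le C .
\]
\end{theorem}

\begin{proof}
Let $k\ge d/2$, and suppose that $\sum_jc_j\mathcal I_j=0$ on $\PP_k(S_d)$ with $c\ne0$. Testing with $1$ shows that both signs occur. After changing the sign of $c$ if necessary, the set $J=\{j:c_j<0\}$ has at most $\lfloor(d+1)/2\rfloor\le k$ elements. Then $\sum_jc_j\mathcal I_j(\lambda_J)>0$, a contradiction.

Now let $e_j=R_j1/\|R_j1\|_\Omega$. We claim that
\begin{equation}\label{eq:avg}
\max_j|t_j|\le C\,\Bigl\|\sum_jt_je_j\Bigr\|_\Omega,\qquad t\in\mathbb R^{d+1}.
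\end{equation}
For the finitely many $k<d$, this follows from the assumed independence. Let $k\ge d$. We use Lemma~\ref{lem:trace} and \eqref{eq:tau}, together with the norm equivalences \eqref{eq:D} and \eqref{eq:Dface}. They give $\|p\|_{\omega_j}\le Ck^{\alpha_j}\|p\|_\Omega$ on $\PP_k(S_d)$, and hence $\|R_j1\|_\Omega\le Ck^{\alpha_j}$. They also give $\phi_j\in\PP_{k-d}(S_d)$ with $\phi_j=1$ on $F_j$ and $\|\phi_j\|_\Omega\le Ck^{-\alpha_j}$; for $k=d$, take $\phi_j=1$.

Put $p_j=\phi_j\prod_{i\ne j}\lambda_i$. This polynomial vanishes on the other faces, and $\mathcal I_j(p_j)$ is positive and independent of $k$. Since
\[
\Bigl\langle\sum_it_ie_i,\,p_j\Bigr\rangle_\Omega=\frac{t_j\,\mathcal I_j(p_j)}{\|R_j1\|_\Omega}
\qquad\text{and}\qquad
\|R_j1\|_\Omega\,\|p_j\|_\Omega\le C,
\]
the claim follows.

Choose $Z\subset\E$ of dimension $r-d-1$, orthogonal to all the $e_j$. Let $\U_j'$ be the spaces given by Lemma~\ref{lem:select} and \eqref{eq:gapE}, and put $\U_j=\U_j'+\spn\{e_j\}$. If $f=\sum_j(u_j+t_je_j)$ with $u_j\in\U_j'$, then $\Pi_Zf=\Pi_Z\sum_ju_j$. Hence $\|u_j\|_\Omega\le C\|f\|_\Omega$, and then $|t_j|\le C\|f\|_\Omega$ by \eqref{eq:avg}. The sum of the $\U_j$ is therefore direct, of dimension $r$, and \eqref{eq:canon} gives the bound. Finally, choose the orthonormal basis of $\U_j$ so that it contains $e_j$.
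\end{proof}

Independence of the face averages is clearly necessary. It holds for every $k\ge1$ when $A=[\mathcal I_j(\lambda_i)]$ is invertible, which is proved in~\cite{GN} for Dirichlet and affine weights.

For $f\in C^0(S_d)$, let $\pi_kf\in\PP_k(S_d)$ be the polynomial with the same moments as $f$.

\begin{corollary}\label{cor:conv}
Assume \eqref{eq:D} and \eqref{eq:Dface}, and use the systems of Theorem~\ref{thm:main}, Corollary~\ref{cor:explicit} or Theorem~\ref{thm:averages}. For all $f\in C^0(S_d)$ and $p\in\PP_k(S_d)$,
\[
\|f-\pi_kf\|_\Omega\le\|f-p\|_\Omega+C\sum_{j=0}^dk^{-\alpha_j/2}\,\|f-p\|_{\omega_j}.
\]
In particular, $\pi_kf\to f$ in $L^2_\Omega(S_d)$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Since $\pi_kp=p$, we may take $p=0$. We have $\pi_kf=\Pi_\V f+u$, where $u\in\U$ has the same face moments as $f$. Let $g_j$ be the $L^2_{\omega_j}$-projection of $f$ onto $\PP_k(F_j)$. By Lemma~\ref{lem:trace}, \eqref{eq:tau} and norm equivalence, $g_j$ has an extension $\tilde g_j\in\PP_k(S_d)$ with $\|\tilde g_j\|_\Omega\le Ck^{-\alpha_j/2}\|f\|_{\omega_j}$.

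Equality of the moments on $F_j$ means that $\Pi_{\U_j}u=\Pi_{\U_j}\tilde g_j$. Thus
\[
\beta(\Sigma)^2\|u\|_\Omega^2\le\langle\hat Su,u\rangle_\Omega\le\sum_j\|\tilde g_j\|_\Omega^2 .
\]
Since $\|f-\Pi_\V f\|_\Omega\le\|f\|_\Omega$, the estimate follows. Convergence is a consequence of the Weierstrass theorem.
\end{proof}

\section{Lower bounds and comparison}\label{sec6}

Except in the closing remark, all densities in this section are constant.

\subsection{Dependence on the dimension}

The exponential factor in Theorem~\ref{thm:main} cannot be replaced by a subexponential one.

\begin{theorem}\label{thm:lower}
For the constant density and every $k\ge d$,
\[
\left(\frac{3\,(2^{d-1}-1)}{4\,(d+1)}\right)^{1/2}\le\kappa_N^\star\le(d+1)\left(\frac{3^{d+1}-1}{2}\right)^{1/2}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, let $\psi$ be the orthogonal polynomial of degree $k-d$ for the weight $y^2(1-y)^2$ on $[0,1]$. Consider the form of degree $k+1$
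\[
B(x)=x_0x_1\cdots x_d\,(x_0+x_1)^{k-d}\,\psi\Bigl(\frac{x_0}{x_0+x_1}\Bigr),
\]
regarded on $S_d$ as $B(\lambda)$. Integrating first in $y=\lambda_0/(\lambda_0+\lambda_1)$ shows that $B\perp\Bb$. Write $B=p+h$ with $p\in\PP_k(S_d)$ and $h\in\Sp_{k+1}(S_d)$. Then $p\perp\Bb$, so $p\in\E$.

We first show that $h$ is small. Let $\tilde B$ be obtained from $B$ by replacing each factor $x_i$, $i\ge2$, by $x_i-1$. For every $t>0$, the polynomial $t^{-k-1}\tilde B(t\lambda)$ differs from $B(\lambda)$ by an element of $\PP_k(S_d)$. Its norm is therefore at least $\|h\|_\Omega$. Integrate against $e^{-|x|}$ on $[0,\infty)^{d+1}$, writing $x=t\lambda$. This gives
\[
\frac{\|h\|_\Omega^2}{\|B\|_\Omega^2}\le\frac{\int\tilde B^2e^{-|x|}\,dx}{\int B^2e^{-|x|}\,dx}
=\left(\frac{\int_0^\infty(s-1)^2e^{-s}\,ds}{\int_0^\infty s^2e^{-s}\,ds}\right)^{d-1}=2^{1-d}.
\]
Hence $p\ne0$ and $\|p\|_\Omega^2\ge(2^{d-1}-1)\|h\|_\Omega^2$.

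The dilation argument used for \eqref{eq:dilate}, applied to $S_d$ with centre $v_j$, gives
\[
d\,\|h\|_{\omega_j}^2=(2k+2+d)\,\|h\|_\Omega^2 .
\]
On $F_j$ we have $p=-h$. By Lemma~\ref{lem:trace}, with $\tau_j(k,k)=(2k+d)/d$,
\[
\|\Pi_jp\|_\Omega^2\le\frac{2k+2+d}{2k+d}\,\|h\|_\Omega^2\le\frac43\,\|h\|_\Omega^2 .
\]
The Rayleigh quotient of $p$ now shows that $\mu_N\le4(d+1)/\bigl(3(2^{d-1}-1)\bigr)$, and Theorem~\ref{thm:minimax} completes the proof.
\end{proof}

\subsection{Edge moments against orthogonal polynomials}

For $d=2$ and the constant edge density, the scheme of~\cite{MN} tests on each edge against the Legendre polynomials of degrees $0,2,3,\dots,k$. It has $N=3k$ edge moments and includes the edge averages. Theorem~\ref{thm:averages} provides systems with both of these properties and bounded condition number. The Legendre test spaces do not allow such a bound.

\begin{proposition}\label{prop:MN}
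Let $d=2$ and $k\ge2$, with constant densities. If the edge test polynomials of a unisolvent system span these Legendre spaces, then
\[
\kappa_2(H)\ge\frac{k}{\sqrt6}-1,
\]
for every choice of their bases and of the interior moments.
\end{proposition}

\begin{proof}
Here $n=(k+1)(k+2)/2$ and $\tau_j(k,\ell)=n-\ell(\ell+1)/2$. Let $z\in\PP_k(S_2)$ represent evaluation at $v_0$. Let $L_{j,\ell}$ be the orthonormal Legendre polynomials on $F_j$. For $j=1,2$,
\[
z=\sum_{\ell=0}^kL_{j,\ell}(v_0)\,R_jL_{j,\ell},\qquad L_{j,\ell}(v_0)^2=2\ell+1 .
\]
By Lemma~\ref{lem:trace}, $\|z\|_\Omega^2=\sum_\ell(2\ell+1)\tau_j(k,\ell)=n^2$. The term with $\ell=1$, which we call $z_j$, has norm at most $\sqrt{3n}$. Since $z-z_j\in\U_j$, inequality \eqref{eq:signs} gives
\[
2n-2\sqrt{3n}\le\|(z-z_1)+(z-z_2)\|_\Omega\le\kappa_2(H)\,\|z_2-z_1\|_\Omega\le2\sqrt{3n}\;\kappa_2(H).
\]
Thus $\kappa_2(H)\ge\sqrt{n/3}-1\ge k/\sqrt6-1$.
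\end{proof}

\begin{remark}
Some dependence on the density in Theorem~\ref{thm:main} is also necessary. If $k\le d$, then $1\in\E$ and $\|\Pi_j1\|_\Omega\le\|1-(d+1)\lambda_j\|_\Omega$. Hence $\mu_N\to0$ and $\kappa_N^\star\to\infty$ when $\Omega$ concentrates at the barycenter.
\end{remark}

\section*{Conclusions and Future Work}

For every density and every degree, one eigenvalue of the face operator determines the best conditioning attainable with a given total number of face moments, up to a factor $(d+1)^{3/2}$. For densities comparable to a Dirichlet density, this eigenvalue has an explicit lower bound independent of the degree. In this sense the results answer the first two questions of~\cite{GN}.

The following problems remain open:
\begin{itemize}
\item[$(i)$] to find the exact exponential rate in Theorem~\ref{thm:lower};
\item[$(ii)$] to characterize the densities for which $\mu_N$ is bounded away from zero uniformly in $k$;
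\item[$(iii)$] to extend Theorem~\ref{thm:minimax} to prescribed numbers $r_j$ on the individual faces, and to decide whether the test spaces of Theorem~\ref{thm:main} can be nested in $k$ when $r=N$.
\end{itemize}

\end{document}
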